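\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\begin{center}
{\LARGE\bf Langevin Diffusions for Log-Concave Distributions\\[5pt]
Couple at the Rate of Their Spectral Gap}\\[14pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}\bf Abstract\end{center}

\noindent
Let two copies of the Langevin diffusion for a log-concave distribution on $\R^d$ start independently from that distribution, and drive them by the same Brownian motion. I prove that their mean squared distance at time $t$ is at most $2e^{-\lambda t}$ times its initial value, where $\lambda$ is the spectral gap. Neither strict log-concavity nor smoothness is needed, so reflected Brownian motion in any convex body is included. The exponent $\lambda$ is exact for the cube, and no distribution has an exponent above $2\lambda$. The same exponent holds from any two fixed states, with a prefactor that depends on the states and the dimension.

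The method extends to smooth densities whose failure to be log-concave is small relative to the gap. With the loss of a constant factor in the rate, it covers two-block Gibbs samplers for Gaussian densities multiplied by log-concave functions of single coordinates, when each block has conditionally independent coordinates. With the loss of a logarithm, it covers exactly integrated Hamiltonian Monte Carlo with short trajectories on smooth log-concave densities. Adding a random-grid Metropolis update makes chains started at equilibrium coalesce exactly, with high probability. For probit regression this takes the relaxation time multiplied by a logarithm. For corrected Langevin updates with a small stepsize, on a smooth log-concave density, it takes polynomially many gradient evaluations.

\section{Introduction}\label{sec-intro}

Several techniques in Markov chain Monte Carlo run more than one copy of a chain on the same random numbers. The transition is written as a function $\phi(x,u)$ of the state $x$ and a random input $u$, and all copies receive the same inputs. Johnson (1996) diagnoses convergence in this way, and Glynn and Rhee (2014) obtain unbiased estimates. The circular coupling procedure of Neal (2002) uses such copies to remove the burn-in period and to divide one long simulation among many processors. The cost of all these techniques depends on how long the copies take to come together. For some chains this is exponentially longer than the time needed to reach equilibrium, whatever $\phi$ is chosen (Kumar and Ramesh 2001).

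For continuous distributions, Neal proposed Langevin or Gibbs sampling updates with common random numbers to bring the copies close, followed by a ``random-grid'' Metropolis update to make them equal. He computed the rate of approach for normal distributions, and argued that Langevin chains also approach each other when the log density is strictly concave. He left open the range of distributions for which the strategy is effective, and cautioned that coalescence might be slower than convergence.

The standard theory answers this only under a strong assumption. Write the density as $\pi\propto e^{-V}$. If every eigenvalue of the Hessian of $V$ is at least $m>0$ everywhere, the distance between two Langevin diffusions with the same noise shrinks by a factor of at least $e^{-mt}$. Contraction of this uniform kind is in fact equivalent to the Hessian bound (von Renesse and Sturm 2005). It says nothing about logistic regression with a flat prior, or about the uniform distribution on a convex body.

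Some results go beyond this assumption. Cattiaux, Fathi and Guillin (2022) allow the smallest eigenvalue of the Hessian to be positive only on average, which still excludes $V(x)=|x|$. Flandoli, Gess and Scheutzow (2017) give conditions under which the copies eventually synchronize. Burdzy, Chen and Jones (2006) find the asymptotic rate for reflected Brownian motion in smooth planar domains. Burdzy and Kendall (2000) compare the exponent of a coupling with the spectral gap in examples, and Sixta and Rosenthal (2026) study when common random numbers are optimal coordinate by coordinate. Coupling by reflection (Eberle 2016) needs no strong convexity, but it updates each chain using the state of the other, so it does not supply a function $\phi$. Moreover, its standard rate on a convex body is the inverse squared diameter, which for a cube is smaller than the gap by a factor of order $d$.

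In this paper I show that for Langevin diffusions, log-concavity alone makes common random numbers an essentially optimal coupling. The mean squared distance decays at least at the rate of the spectral gap, and never at more than twice that rate. Contraction is usually the hypothesis from which a gap is deduced. The theorem is the converse, with no dependence on dimension. I know of no earlier result of this kind for general log-concave distributions.

The proof follows the Jacobian $J_t$ of the map from the initial state to the state at time $t$. The \emph{mean} of $J_t$ is governed by the operator on vector fields studied by Helffer and Sj\"ostrand (1994), and is known to decay. This does not by itself bring the chains together, since their separation might turn in a random direction while keeping its length. The main step is to show that under log-concavity the operator governing the \emph{square} of $J_t$ dominates the one governing its mean.

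Section~\ref{sec-diff} proves the theorem, and extends it to densities that are log-concave only in most of the space. Section~\ref{sec-discrete} gives a version for reversible chains in discrete time, and applies it to Gibbs sampling and Hamiltonian Monte Carlo. Section~\ref{sec-exact} obtains exact coalescence with implementable Langevin updates, though only for small stepsizes. Section~\ref{sec-probit} treats probit regression, where there is no stepsize to restrict. Section~\ref{sec-disc} discusses what remains open.

\section{Coupled Langevin diffusions}\label{sec-diff}

Let $\pi\propto e^{-V}$ be a probability density on $\R^d$, with mean $\mu$ and covariance $\Sigma$. It is log-concave if $V:\R^d\to(-\infty,\infty]$ is convex, and we then take $V$ to be lower semicontinuous. The Langevin diffusion is
\begin{equation}
 dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t ,\label{eq-sde}
\end{equation}
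with reflection at the boundary of the support. Section~\ref{sec-rough} gives the precise meaning when $V$ is not smooth. Write $\Phi_t(x)$ for the solution started at $x$, with the same $B$ used for every $x$. Initial states are always independent of the noise.

Below, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $|\cdot|_{\op}$ is the operator norm of a matrix. The inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, for scalar, vector and matrix valued functions alike. The letters $c$ and $C$ denote positive absolute constants. The spectral gap is the largest $\lambda$ for which the Poincar\'e inequality
\begin{equation}
 \lambda\,\Var_\pi(f)\ \le\ \|\nabla f\|^2\label{eq-poinc}
\end{equation}
holds for all $f$. It is positive for every log-concave density (Bobkov 1999). The proofs of the upper bounds below use only (\ref{eq-poinc}), so in those bounds $\lambda$ may also be any smaller positive number.

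\subsection{The main theorem}\label{sec-main}

\noindent\textbf{Theorem 1:}\ \ {\em Let $\pi$ be a log-concave density on $\R^d$ with spectral gap $\lambda$, and let $t\ge0$.
\begin{enumerate}
\item[a)] If $X$ and $X'$ are independent draws from $\pi$, then
\[
 \E|\Phi_t(X)-\Phi_t(X')|^2\ \le\ 2e^{-\lambda t}\;\E|X-X'|^2 .
\]
\item[b)] If $x$ and $x'$ are in the support of $\pi$, and $R^2=\tr\,\Sigma+\max(|x-\mu|^2,|x'-\mu|^2)$, then
\[
 \E|\Phi_t(x)-\Phi_t(x')|^2\ \le\ \sqrt d\;e^{R\sqrt\lambda-\lambda t}\;|x-x'|^2 .
\]
\end{enumerate}}

The exponent cannot be improved. For the uniform distribution on $[0,1]$, the gap $\lambda$ equals the exponential rate at which $\sqrt2B$ leaves an interval of length one. Two chains a distance $r$ apart keep that distance until the noise leaves an interval of length $1-r$, which it does at rate $\lambda/(1-r)^2$. Arbitrarily small $r$ occur with positive probability, so (a) fails for any exponent above $\lambda$, whatever the prefactor. The cube is a product of such intervals.

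In the other direction, for any $\pi$ and any 1-Lipschitz $f$, the function $P_tf(x)=\E f(\Phi_t(x))$ satisfies
\[
 2\,\Var_\pi(P_tf)\ \le\ \E|\Phi_t(X)-\Phi_t(X')|^2 .
\]
Lipschitz functions are dense in $L^2(\pi)$, so by the spectral theorem the right side cannot decay with an exponent above $2\lambda$. This argument applies to any coupling, and normal distributions attain $2\lambda$.

Part (a) also compares coupling with convergence from arbitrary initial distributions. Suppose two chains $X_t$ and $X'_t$ are each within total variation distance $\delta$ of $\pi$ at time $t_0$. Let $\Psi$ be the flow from time $t_0$ to $t_0+t$, and let $\bar\Psi=\int\Psi\,d\pi$. Part (a) says that $\E|\Psi(X)-\bar\Psi|^2\le2e^{-\lambda t}\,\tr\,\Sigma$ when $X\sim\pi$. Applying Markov's inequality to each chain gives
\begin{equation}
 \Pr\big(|X_{t_0+t}-X'_{t_0+t}|>r\big)\ \le\ 2\delta+16\,e^{-\lambda t}\,\tr\,\Sigma/r^2 .\label{eq-anystart}
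\end{equation}
So the chains are close after their mixing time plus a logarithmic number of relaxation times. Finally, Klartag (2023) proved that $1/\lambda\le C|\Sigma|_{\op}\log d$ for all log-concave densities with $d\ge2$. Up to this logarithm, the time constant of the coupling is therefore the largest variance of $\pi$ in any direction, just as it is for a normal distribution.

\subsection{Proof for smooth densities}\label{sec-proof}

Assume for now that $V$ is twice continuously differentiable, with bounded Hessian $H$. The size of the bound will play no role. The semigroup $P_t$ is self-adjoint on $L^2(\pi)$, with generator $\mathcal L=\Delta-\nabla V\cdot\nabla$ and quadratic form $\mathcal E(f)=\|\nabla f\|^2$, and
\begin{equation}
 \Var_\pi(f)=2\int_0^\infty\|\nabla P_sf\|^2\,ds\label{eq-var}
\end{equation}
(Bakry, Gentil and Ledoux 2014). On vectors and matrices, $\mathcal L$ acts on each entry, and $\mathcal E$ is summed over the entries.

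The flow is continuously differentiable in $x$. Its Jacobian solves $dJ_t/dt=-H(X_t)J_t$, with $J_0=I$. For a vector field $a$ and a matrix field $A$, define
\[
 T_ta(x)=\E\big[J_t^Ta(X_t)\mid X_0=x\big],\qquad
 S_tA(x)=\E\big[J_t^TA(X_t)J_t\mid X_0=x\big].
\]
The equation for $J_t$ and the Markov property give $T_t=P_t-\int_0^tT_sHP_{t-s}\,ds$. They give the same formula for $S_t$, with the map $A\mapsto HA+AH$ in place of $H$. These formulas characterize bounded perturbations of a semigroup. Hence $T_t=e^{-t\mathcal A_1}$ and $S_t=e^{-t\mathcal A_2}$, where
\[
 \mathcal A_1a=-\mathcal La+Ha,\qquad \mathcal A_2A=-\mathcal LA+HA+AH .
\]
Both operators are self-adjoint. Their quadratic forms, defined on the domain of $\mathcal E$, are
\begin{equation}
 Q_1(a)=\mathcal E(a)+\langle a,Ha\rangle,\qquad
 Q_2(A)=Q_1(A)+\int\tr(AHA^T)\,d\pi,\label{eq-forms}
\end{equation}
where $Q_1(A)$ means the sum of $Q_1$ over the columns of $A$.

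We first bound $Q_1$. The facts in this paragraph and the next are known in various forms (Helffer and Sj\"ostrand 1994; Johnsen 2000; Guerini and Savo 2004). Let $\mathcal G$ be the closure in $L^2(\pi)$ of the bounded continuous gradient fields. The chain rule gives $T_t\nabla f=\nabla P_tf$. So $T_t$ preserves $\mathcal G$, and being self-adjoint, it also preserves $\mathcal G^\perp$. The form $Q_1$ is therefore the sum of its restrictions to these two subspaces.

On $\mathcal G$ we have $Q_1(a)\ge\lambda\|a\|^2$, because the spectral theorem for $\mathcal L$ gives $\|\nabla P_tf\|\le e^{-\lambda t}\|\nabla f\|$. A field in $\mathcal G^\perp$ has mean zero, since constant fields are gradients. For such a field, (\ref{eq-poinc}) and $H\succeq0$ give $Q_1(a)\ge\mathcal E(a)\ge\lambda\|a\|^2$. Thus
\begin{equation}
 Q_1(a)\ \ge\ \lambda\|a\|^2\quad\mbox{for every vector field $a$.}\label{eq-q1}
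\end{equation}
Also, applying (\ref{eq-var}) to the coordinate $x_i$, whose gradient is the unit vector $e_i$, gives
\begin{equation}
 \langle e_i,\mathcal A_1^{-1}e_i\rangle=2\int_0^\infty\|T_se_i\|^2ds=\Sigma_{ii}.\label{eq-hs}
\end{equation}

Now we use log-concavity a second time. The last term in (\ref{eq-forms}) is non-negative, and the columns of $A$ are vector fields to which (\ref{eq-q1}) applies, though they need not be gradients. Therefore
\begin{equation}
 Q_2(A)\ \ge\ Q_1(A)\ \ge\ \lambda\|A\|^2 .\label{eq-key}
\end{equation}
It follows that $S_t$ has norm at most $e^{-\lambda t}$. It also follows, using (\ref{eq-hs}), that
\[
 \langle I,\mathcal A_2^{-1}I\rangle=\sup_A\,\big[2\langle I,A\rangle-Q_2(A)\big]
 \ \le\ \sup_A\,\big[2\langle I,A\rangle-Q_1(A)\big]=\tr\,\Sigma .
\]
When $X_0\sim\pi$ we have $\E|J_s|^2=\langle I,S_sI\rangle$, so
\begin{equation}
 \int_t^\infty\E|J_s|^2\,ds=\langle I,e^{-t\mathcal A_2}\mathcal A_2^{-1}I\rangle\ \le\ e^{-\lambda t}\,\tr\,\Sigma .\label{eq-tail}
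\end{equation}

To prove (a), hold the noise fixed and apply (\ref{eq-var}) to each coordinate of $\Phi_t$. The Jacobian of $P_s\Phi_t$ is the expected Jacobian of $\Phi_t\circ\tilde\Phi_s$, where $\tilde\Phi$ is an independent flow. This composition is distributed as $\Phi_{t+s}$. By Jensen's inequality and (\ref{eq-tail}),
\[
 \E|\Phi_t(X)-\Phi_t(X')|^2=2\sum_i\E\,\Var_\pi(\Phi_{t,i})
 \ \le\ 4\int_0^\infty\E|J_{t+s}|^2ds\ \le\ 4e^{-\lambda t}\,\tr\,\Sigma .
\]
Since $\E|X-X'|^2=2\,\tr\,\Sigma$, this is (a).

For (b), we use the Harnack inequality of Wang (1997). For convex $V$ and bounded $f\ge0$, it states that
\[
 \big(P_sf(y)\big)^2\ \le\ e^{|y-z|^2/(2s)}\,P_s(f^2)(z).
\]
Let $y$ be on the segment from $x$ to $x'$, so that $\int|y-z|^2\pi(dz)\le R^2$. Divide by the exponential, integrate over $z\sim\pi$, and apply Jensen's inequality. The result is $P_sf(y)\le e^{R^2/(4s)}\|f\|$. Convexity gives $|J_s|_{\op}\le1$, so for $s\le t$ the Markov property yields
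\[
 |S_tI(y)|_{\op}\ \le\ P_s\big(|S_{t-s}I|\big)(y)\ \le\ e^{R^2/(4s)}\,\sqrt d\;e^{-\lambda(t-s)} .
\]
Taking $s=R/(2\sqrt\lambda)$ gives the bound $\sqrt d\,e^{R\sqrt\lambda-\lambda t}$. If $t$ is less than this $s$, that bound exceeds one and so holds anyway. Since $S_tI(y)=\E[J_t^TJ_t\mid X_0=y]$, integrating the Jacobian along the segment proves (b).

\subsection{Removing the smoothness assumption}\label{sec-rough}

For general convex $V$, equation (\ref{eq-sde}) means that $X_t=X_0+\sqrt2B_t-F_t$, where $F$ is continuous, adapted and of finite variation, and for every continuous path $z$ and every time interval,
\begin{equation}
 \int(z_s-X_s)^TdF_s\ \le\ \int\big[V(z_s)-V(X_s)\big]\,ds .\label{eq-vi}
\end{equation}
There is a unique solution from each point of the support, the distance between solutions with the same noise never increases, and $\pi$ is invariant (C\'epa 1998; C\'epa and Jacquot 1998; Pardoux and R\u{a}\c{s}canu 2014). For a uniform distribution this is normally reflected Brownian motion.

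We will need an identity of Lyons and Zheng (1988), here and in Section~\ref{sec-lang}. Let $Y$ be a stationary Langevin diffusion on $[0,t]$ for a smooth density. Its time reversal solves the same equation, with another Brownian motion $\hat B$. Subtracting the two equations cancels the drift, leaving
\begin{equation}
 Y_s-Y_r=(B_s-B_r)/\sqrt2+(\hat B_{t-s}-\hat B_{t-r})/\sqrt2 .\label{eq-lz}
\end{equation}

Let $X_0\sim\pi$, and let $Y_0=X_0+\sqrt\epsilon\,\xi$ with $\xi$ an independent standard normal vector. The density $e^{-V_\epsilon}$ of $Y_0$ is smooth, with $0\preceq\nabla^2V_\epsilon\preceq I/\epsilon$. Its covariance is $\Sigma+\epsilon I$, and its gap is at least $(\lambda^{-1}+\epsilon)^{-1}$. Section~\ref{sec-proof} applies to its flow $\Phi^\epsilon$. Let $X_s=\Phi_s(X_0)$ and $Y_s=\Phi^\epsilon_s(Y_0)$, both of which are stationary. We show that $\E|X_t-Y_t|^2\to0$ as $\epsilon\to0$.

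The function $g(y)=\epsilon\nabla V_\epsilon(y)=y-\E[X_0\mid Y_0=y]$ is 1-Lipschitz, and $\E|g(Y_s)|^2\le\epsilon d$. The process $X-Y$ has finite variation. Using (\ref{eq-vi}) with $z_s=Y_s-g(Y_s)$, and the convexity of $V_\epsilon$, we get
\begin{align*}
 \tfrac12|X_t-Y_t|^2\ \le\ &\tfrac12|X_0-Y_0|^2+\int_0^tg(Y_s)^TdF_s\\
 &+\int_0^t\big[V(z_s)-V(X_s)\big]ds+\int_0^t\big[V_\epsilon(X_s)-V_\epsilon(Y_s)\big]ds .
\end{align*}
The last two integrals have non-positive expectations, by stationarity and Jensen's inequality, since $z_0=\E[X_0\mid Y_0]$ and $X_0=\E[Y_0\mid X_0]$. The first integral is at most $\sup_{s\le t}|g(Y_s)|$ times the total variation of $F$ on $[0,t]$.

The supremum tends to zero in mean square. Indeed, the maximum over any fixed finite set of times does, and by (\ref{eq-lz}) the modulus of continuity of $Y$ is bounded by those of two Brownian motions, whatever $\epsilon$ is.

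The total variation of $F$ does not depend on $\epsilon$, and is square integrable. To see this, take a ball with centre $x_0$ and radius $r$ on which $V\le V_0$, and maximize (\ref{eq-vi}) over paths in this ball. This bounds $r$ times the total variation by $t(V_0-\min V)+\int_0^t(X_s-x_0)^TdF_s$. By It\^o's formula the last integral is at most
\[
 \tfrac12|X_0-x_0|^2+td+\sqrt2\int_0^t(X_s-x_0)^TdB_s,
\]
which is square integrable because $\pi$ has moments of all orders.

So $\E|X_t-Y_t|^2\to0$. Since $\Phi^\epsilon_t$ is 1-Lipschitz, the function $x\mapsto(\E|\Phi_t(x)-\Phi_t^\epsilon(x)|^2)^{1/2}$ tends to zero in $L^2(\pi)$. This function is 2-Lipschitz, so it also tends to zero at every point of the support. Both (a) and (b) therefore pass to the limit, which completes the proof of Theorem~1.

\subsection{Densities that are not log-concave}\label{sec-noncon}

Neal suggested that Langevin chains might still couple well if enough of their time is spent where the density is log-concave, and asked when this is so. The proof above gives a sufficient condition.

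\noindent\textbf{Theorem 2:}\ \ {\em Let $V$ be twice continuously differentiable with bounded Hessian, and let $\pi$ have spectral gap $\lambda>0$. Let $k(x)$ be the smallest non-negative number with $H(x)\succeq-k(x)I$. Suppose that for some $0\le\theta<1/4$ and all $f$,
\begin{equation}
 \int kf^2\,d\pi\ \le\ \theta\,\big(\|\nabla f\|^2+\lambda\|f\|^2\big).\label{eq-formb}
\end{equation}
Then for independent draws $X$ and $X'$ from $\pi$,
\[
 \E|\Phi_t(X)-\Phi_t(X')|^2\ \le\ 2\,\frac{1-2\theta}{1-4\theta}\;e^{-(1-4\theta)\lambda t}\;\E|X-X'|^2 .
\]}

To prove this, put $N(a)=\int k|a|^2d\pi$, so that $Q_1\ge\mathcal E-N$ and $Q_2\ge Q_1-N$. Neither (\ref{eq-hs}) nor the bound on $\mathcal G$ used convexity. On $\mathcal G^\perp$,
\[
 Q_1(a)\ \ge\ (1-\theta)\,\mathcal E(a)-\theta\lambda\|a\|^2\ \ge\ (1-2\theta)\lambda\|a\|^2,
\]
so the last bound holds for all fields. Substituting it and $\mathcal E\le Q_1+N$ in (\ref{eq-formb}) gives $N\le2\theta Q_1/(1-2\theta)$. In place of (\ref{eq-key}) we now have
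\[
 Q_2(A)\ \ge\ \frac{1-4\theta}{1-2\theta}\,Q_1(A)\ \ge\ (1-4\theta)\lambda\|A\|^2,
\]
and the rest of the proof of Theorem~1(a) is unchanged.

Condition (\ref{eq-formb}) holds if $k\le\theta\lambda$ everywhere, but it also allows $k$ to be large on a rare set. Suppose $\pi$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}_\pi(f^2)\le(2/\rho)\|\nabla f\|^2$, which implies that the gap is at least $\rho$. The entropy inequality gives
\[
 \int kf^2d\pi\ \le\ \frac{\rho}{16}\Big[\mathrm{Ent}_\pi(f^2)+\|f\|^2\log\int e^{16k/\rho}\,d\pi\Big].
\]
So (\ref{eq-formb}) holds with $\theta=1/8$ if $k\le k_0$ and the set where $k>0$ has probability at most $e^{-16k_0/\rho}$. The mean squared distance is then at most $3e^{-\lambda t/2}$ times its initial value.

\section{Coupled updates in discrete time}\label{sec-discrete}

Now let the transitions be $X_{n+1}=\phi(X_n,u_n)$, with the $u_n$ independent and identically distributed, and with $\phi$ continuously differentiable in its first argument. Let $P$ be the transition operator, and $\pi$ its invariant distribution. Let $J_n$ be the Jacobian of $X_n$ with respect to $X_0$, where $X_0\sim\pi$. If $\pi$ satisfies (\ref{eq-poinc}), and two chains start from independent draws from $\pi$, then applying (\ref{eq-poinc}) with the random numbers held fixed gives
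\begin{equation}
 \E|X_n-X'_n|^2\ \le\ (2/\lambda)\,\E|J_n|^2 .\label{eq-twopoint}
\end{equation}

\subsection{A general theorem}\label{sec-general}

Rapid mixing by maps that never increase distances does not ensure contraction. Uniformly random rotations mix a sphere in one step, but preserve all distances. We need a condition under which a vector cannot be turned without being shortened.

For a matrix $K$ with $|K|_{\op}\le1$, let $\delta_K(a)=(|a|^2-|Ka|^2)^{1/2}$. This is a seminorm, bounded by $|a|$. Call such a $K$ \emph{$s$-sectorial}, where $s\ge1$, if
\[
 |a^T(I-K)b|\ \le\ s\,\delta_K(a)\,\delta_K(b)\quad\mbox{for all $a$ and $b$.}
\]
Maximizing over unit vectors $a$ gives $|b-Kb|\le s\,\delta_K(b)$. A symmetric matrix with eigenvalues in $[0,1]$ is 1-sectorial, because $0\preceq I-K\preceq I-K^2$.

The product $K=K_2K_1$ of two $s$-sectorial matrices is $(s+s^2)$-sectorial. To check this, write $I-K=(I-K_1)+(I-K_2)K_1$, and note that $\delta_{K_2}(a)\le\delta_{K_2}(K_1a)+s\,\delta_{K_1}(a)$. Then
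\[
 |a^T(I-K)b|\ \le\ s\big[\delta_{K_1}(a)\delta_{K_1}(b)+\delta_{K_2}(K_1a)\delta_{K_2}(K_1b)\big]+s^2\delta_{K_1}(a)\delta_{K_2}(K_1b),
\]
and the claim follows from $\delta_K(a)^2=\delta_{K_1}(a)^2+\delta_{K_2}(K_1a)^2$.

\noindent\textbf{Theorem 3:}\ \ {\em Let $P$ be self-adjoint and positive semidefinite on $L^2(\pi)$, with spectral gap $\gamma>0$. Suppose the transposed Jacobian of $\phi(\cdot,u)$ is always $s$-sectorial. If $m\ge1/\gamma$ is an integer for which $|\E J_m|_{\op}\le1/2$, then for all $n$,
\[
 \E|J_n|^2\ \le\ d\,\exp\big(-n/(2800\,s^6m)\big).
\]}

For the proof, let $(X_0,X_1)$ be one transition at equilibrium, let $K$ be its transposed Jacobian, and write $\delta$ for $\delta_K$. For a matrix, $\delta^2$ is summed over columns. Define
\[
 Ta(X_0)=\E[Ka(X_1)\mid X_0],\qquad SA(X_0)=\E[KA(X_1)K^T\mid X_0].
\]
These operators need not be self-adjoint. The role of $Q_1$ is played by
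\[
 D(a)=\E|a(X_1)-a(X_0)|^2+\E\,\delta(a(X_1))^2 ,
\]
defined for both vector and matrix fields.

We first show that
\begin{equation}
 D(A)\le7s^2\big(\|A\|^2-\|SA\|^2\big),\qquad D(a)\le7s^2\big(\|a\|^2-\|Ta\|^2\big).\label{eq-deficit}
\end{equation}
Put $A'=A(X_1)$ and $A''=KA'K^T$. Then $\|A\|^2-\|SA\|^2=\alpha^2+\beta^2$, where
\[
 \alpha^2=\E\big[|A'|^2-|A''|^2\big]=\E\big[\delta(A')^2+\delta((KA')^T)^2\big],\qquad \beta^2=\E\,\Var(A''\mid X_0),
\]
with variances summed over entries. Applying $|b-Kb|\le s\,\delta(b)$ twice gives $\E|A'-A''|^2\le2s^2\alpha^2$. Hence
\[
 \E\,\Var(A'\mid X_0)\ \le\ (\beta+\sqrt2s\alpha)^2\ \le\ (1+2s^2)(\alpha^2+\beta^2).
\]
Since $P$ is positive semidefinite,
\[
 \E|A(X_1)-A(X_0)|^2=2\langle A,(I-P)A\rangle\ \le\ 2\langle A,(I-P^2)A\rangle=2\,\E\,\Var(A'\mid X_0).
\]
Adding $\E\,\delta(A')^2\le\alpha^2$ proves the first inequality in (\ref{eq-deficit}). The second has the same proof, with one factor of $K$.

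Next we bound $D$ from below. For vector fields $a$ and $b$, reversibility gives
\[
 \langle a,b-Tb\rangle=\tfrac12\E\big[(a(X_1)-a(X_0))^T(b(X_1)-b(X_0))\big]+\E\big[a(X_0)^T(I-K)\,b(X_1)\big].
\]
Use sectoriality in the last term, along with $\delta(a(X_0))\le\delta(a(X_1))+|a(X_1)-a(X_0)|$. The result is
\[
 |\langle a,b-Tb\rangle|\ \le\ 2s\sqrt{D(a)D(b)} .
\]
Let $\bar a$ be the mean of $a$, and sum this inequality over $b=T^j\bar a$, for $j=0,\ldots,m-1$. By (\ref{eq-deficit}), the values $D(T^j\bar a)$ add up to at most $7s^2|\bar a|^2$. So by the Cauchy--Schwarz inequality,
\[
 |\bar a|^2-\langle a,T^m\bar a\rangle\ \le\ 6s^2\,|\bar a|\sqrt{mD(a)} .
\]
The field $T^m\bar a$ has mean $(\E J_m)^T\bar a$ and norm at most $|\bar a|$, so $\langle a,T^m\bar a\rangle\le|\bar a|^2/2+|\bar a|\,\|a-\bar a\|$. The spectral gap gives $\|a-\bar a\|^2\le mD(a)$. Together these yield $|\bar a|\le14s^2\sqrt{mD(a)}$, and hence
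\[
 \|a\|^2\ \le\ 200\,s^4m\,D(a).
\]

Apply this to each column of $A$, and combine with (\ref{eq-deficit}). We find that $\|SA\|^2\le\big(1-1/(1400s^6m)\big)\|A\|^2$. The theorem follows, since $\E|J_n|^2=\langle I,S^nI\rangle$.

\subsection{Coupled Gibbs sampling in two blocks}\label{sec-gibbs}

Consider a probability density on $\R^p\times\R^d$ of the form
\begin{equation}
 \pi(z,x)\ \propto\ \exp\Big(-\sum_if_i(z_i)-\sum_jg_j(x_j)-\tfrac12|z|^2-\tfrac12|x|^2+z^T\Gamma x\Big),\label{eq-bip}
\end{equation}
where $|\Gamma|_{\op}\le1$ and the $f_i$ and $g_j$ are convex, possibly taking the value $+\infty$. Up to rescaling of coordinates, this covers every Gaussian density with a bipartite interaction graph, multiplied by log-concave functions of single coordinates. The Gaussian factor may be improper. One sweep draws $z$ given $x$, and then $x$ given $z$. As in Johnson (1996) and Neal (2002), each coordinate is the conditional quantile of a uniform variate shared by all chains.

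\noindent\textbf{Corollary 1:}\ \ {\em For a density of the form (\ref{eq-bip}), let $\gamma$ be the spectral gap of the Markov chain followed by $x$. Then $\gamma>0$, and two coupled chains started independently at equilibrium satisfy, after $n$ sweeps,
\[
 \E|X_n-X_n'|^2\ \le\ (2d/\gamma)\,e^{-c\gamma n}.
\]}

The operator $Pf=\E[\,\E[f\mid z]\mid x\,]$ is self-adjoint and positive semidefinite. We check the other conditions of Theorem~3.

The conditional density of $z_i$ is proportional to $\exp(-f_i(z_i)-(z_i-y)^2/2)$, where $y=(\Gamma x)_i$. Raising $y$ multiplies this density by an increasing function, so its quantiles increase. Raising $y$ multiplies the density of $z_i-y$ by a non-increasing function, because $f_i$ is convex, so the quantiles of $z_i-y$ do not increase. Each quantile of $z_i$ is continuously differentiable in $y$, by the implicit function theorem, and its derivative therefore lies in $[0,1]$. The same holds for the $x_j$. The transposed Jacobian of a sweep is thus $(\Gamma^TD_1\Gamma)D_2$, where $D_1$ and $D_2$ are diagonal with entries in $[0,1]$. As a product of two 1-sectorial matrices, it is 2-sectorial.

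A standard normal density multiplied by a log-concave function satisfies (\ref{eq-poinc}) with constant one (Brascamp and Lieb 1976). This applies to both conditional distributions, and has two consequences. First,
\[
 \gamma\,\Var(f)\ \le\ \langle f,(I-P)f\rangle=\E\,\Var(f(x)\mid z)\ \le\ \|\nabla f\|^2,
\]
so the marginal of $x$ satisfies (\ref{eq-poinc}) with constant $\gamma$. Second, for Lipschitz $f$, put $\tilde f=\E[f\mid z]$. Then $\nabla Pf=\Gamma^T\Cov(z,\tilde f\mid x)$, and $\Cov(z\mid x)\preceq I$, so
\begin{equation}
 \|\nabla Pf\|^2\ \le\ \E\,\Var(\tilde f\mid x)\ \le\ \Var(f)-\Var(Pf).\label{eq-smooth}
\end{equation}
The marginal of $x$ is log-concave, so it satisfies (\ref{eq-poinc}) for some $\lambda>0$. Then (\ref{eq-smooth}) gives $(1-\gamma)^2\le1/(1+\lambda)$, and hence $\gamma>0$.

Finally, let $f(x)=v^Tx$ with $|v|=1$. The norms of $\nabla P^jf=T^jv$ do not increase with $j$. Summing (\ref{eq-smooth}) therefore gives $m\|T^mv\|^2\le\Var(f)\le1/\gamma$. Since $(\E J_m)^Tv$ is the mean of $T^mv$, Theorem~3 applies with $m=\lceil4/\gamma\rceil$. The corollary follows from (\ref{eq-twopoint}).

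\subsection{Coupled Hamiltonian Monte Carlo}\label{sec-hmc}

Call $\pi$ \emph{$L$-smooth and log-concave} if $V$ is twice continuously differentiable and $0\preceq H\preceq LI$. Integration by parts then shows that $\nabla V$ has mean zero and covariance at most $LI$ under $\pi$.

An exact Hamiltonian update solves $\ddot q=-\nabla V(q)$ for a time $t$, starting from the current state with a standard normal velocity. Coupled chains use the same velocity. For short trajectories and strongly convex $V$, this coupling contracts at a rate proportional to the smallest curvature (Chen and Vempala 2022). The following result needs no lower bound on curvature.

\noindent\textbf{Corollary 2:}\ \ {\em Let $\pi$ be $L$-smooth and log-concave. Let one transition consist of two exact Hamiltonian updates with $Lt^2\le1/2$, and suppose it has spectral gap $\gamma>0$. Then two coupled chains started independently from $\pi$ satisfy
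\[
 \E|X_n-X'_n|^2\ \le\ (2t^2d/\gamma)\,\exp\big(-c\gamma n/\log(e/\gamma)\big).
\]}

Let $J$ be the Jacobian of one update, and let $H_r$ be the Hessian at time $r$ along its trajectory. Then $Ja=\xi(t)$, where
\[
 \xi(r)=a-\int_0^r(r-r')H_{r'}\,\xi(r')\,dr' .
\]
Define a seminorm on paths by $[\xi]^2=\int_0^t(t-r)\,\xi(r)^TH_r\,\xi(r)\,dr$, and regard vectors as constant paths. Since $Lt^2\le1/2$, every path satisfies $[\xi]\le\frac12\sup_r|\xi(r)|$. Pairing the integral equation with a unit vector, and using the Cauchy--Schwarz inequality, gives $|\xi(r)-a|\le\frac12[\xi]$. Hence $[\xi-a]\le\frac14[\xi]$, and so $[\xi-a]\le\frac13[a]$. Now $b^T(I-J)a$ is the inner product of $b$ and $\xi$ for this seminorm. Therefore
\[
 |b^T(I-J)a|\le\tfrac43[a][b],\qquad b^T(I-J)b\ge\tfrac23[b]^2,\qquad |(I-J^T)b|\le\tfrac23[b].
\]
The last two inequalities give $|b|^2-|J^Tb|^2\ge\frac89[b]^2$. So $J^T$ is $\frac32$-sectorial, and the transposed Jacobian of two updates is 4-sectorial.

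The operator $P_1$ of one update is self-adjoint, so $P=P_1^2$ is positive semidefinite. At equilibrium the velocity is standard normal and independent of the position at every point along the trajectory. Hence
\[
 \gamma\,\Var_\pi(f)\ \le\ 2\langle f,(I-P_1)f\rangle=\E|f(q(t))-f(q(0))|^2\ \le\ t^2\|\nabla f\|^2 .
\]
So (\ref{eq-poinc}) holds with constant $\gamma/t^2$, and $L|\Sigma|_{\op}\le1/(2\gamma)$. Integration by parts gives $\E J_m=\E[(X_m-\mu)\nabla V(X_0)^T]$, whose operator norm is at most $(1-\gamma)^m(L|\Sigma|_{\op})^{1/2}$. Theorem~3 thus applies with $m=\lceil\gamma^{-1}\log(e/\gamma)\rceil$, and (\ref{eq-twopoint}) completes the proof.

\section{Schemes that coalesce exactly}\label{sec-exact}

Circular coupling requires updates that leave $\pi$ exactly invariant, and chains that become exactly equal. Throughout this section, $\pi$ is $L$-smooth and log-concave, and $0<\eta\le1/4$.

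\subsection{Finishing with a random-grid update}\label{sec-grid}

Neal's random-grid update translates a cubic grid of spacing $2w$ by a uniform random offset, proposes the grid point nearest the current state, and accepts it by the Metropolis rule. All chains use the same grid. For each chain, the proposed step $v$ is uniform on $[-w,w]^d$ and independent of the state. Take $w=\eta/\sqrt{Ld}$.

For a chain at equilibrium, the probability of rejection given $v$ is the total variation distance between $\pi$ and its translate by $v$. Their Kullback--Leibler divergence is at most $L|v|^2/2$, so by Pinsker's inequality this distance is at most $\sqrt L\,|v|/2$. Averaging over $v$ shows that the rejection probability is at most $\eta/3$. Chains at $x$ and $x'$ make different proposals with probability at most
\begin{equation}
 \sum_i|x_i-x_i'|/(2w)\ \le\ d\sqrt L\;|x-x'|/(2\eta).\label{eq-grid}
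\end{equation}

It is enough to study one transition from independent equilibrium states. Suppose it fails to merge them with probability at most $\epsilon$. Neal's theorem states that every state of a circular run of even length $N$ is within $2\epsilon+\delta$ of $\pi$ in total variation, under two conditions. The first is that independent equilibrium chains coalesce within $N/2$ transitions, except with probability $\epsilon$, which now holds. The second is that a chain from the initial distribution and an independent equilibrium chain coalesce within $N$ transitions, except with probability $\delta$. Compare each of these with a third chain, drawn independently from $\pi$ at time $N-1$. This shows that we may take $\delta$ to be $2\epsilon$ plus the ordinary chain's total variation distance from $\pi$ at time $N-1$.

\subsection{Langevin updates with a small stepsize}\label{sec-lang}

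Consider the following transition, in which all chains share all random numbers.

\noindent\textbf{Langevin transition with a random-grid finish:}
\begin{enumerate}
\item[1)] Let $x_0$ be the current state. For $j=1,\ldots,n$, let
\[
 x_j=x_{j-1}-h\nabla V(x_{j-1})+\sqrt{2h}\,u_j,
\]
where the $u_j$ are independent standard normal vectors.
\item[2)] Move to $x_n$ with probability $\min[1,\,q(x_n,\ldots,x_0)/q(x_0,\ldots,x_n)]$, and otherwise stay at $x_0$. Here $q$ is the density of the path in step (1) when $x_0\sim\pi$.
\item[3)] Perform a random-grid update with $w=\eta/\sqrt{Ld}$.
\end{enumerate}

\noindent Step (2) is a Metropolis test for reversing the path, so it leaves $\pi$ invariant. It does not need the normalizing constant of $\pi$.

\noindent\textbf{Theorem 4:}\ \ {\em Let $\pi$ be $L$-smooth and log-concave, with spectral gap at least $\lambda$, and let $0<\eta\le1/4$. Set
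\[
 \kappa=L/\lambda,\qquad \tau=16\lambda^{-1}\log(d\kappa/\eta),\qquad n\ge24L^2\tau^2d/\eta^2,\qquad h=\tau/n .
\]
Then one transition merges two chains started independently from $\pi$ with probability at least $1-4\eta$. If the Hessian is $M$-Lipschitz in operator norm, and also $n\ge C(M^2+L^3)(\tau d)^3/\eta^2$, the same holds when step (2) is replaced by the usual Metropolis--Hastings test after each Langevin step.}

The first version needs $O(\kappa^2d\,\eta^{-2}\log^2(d\kappa/\eta))$ gradient evaluations. The second is the scheme that Neal proposed, without persistence.

For the proof, note first that $\lambda\le L$, since $1=\Cov_\pi(x_1,\partial_1V)^2\le L/\lambda$. Hence $h\lambda\le hL\le1$. The Jacobian of step (1) is
\[
 J=(I-hH(x_{n-1}))\cdots(I-hH(x_0)),
\]
which is a function of the path with $|J|^2\le d$. Let $p$ be the density of the stationary diffusion observed at times $0,h,\ldots,\tau$. We bound $|J|^2$ under $p$, and then compare $p$ with $q$.

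Let $\mathcal MA=(I-hH)A(I-hH)$. This operator is self-adjoint and lies between zero and the identity. By the Markov property,
\[
 \E_p|J|^2=\big\langle I,\,(P_{h/2}\,\mathcal M\,P_{h/2})^nI\big\rangle .
\]
For $\tilde A=P_{h/2}A$, the spectral theorem gives $\|A\|^2\ge\|\tilde A\|^2+h\,\mathcal E(\tilde A)$. Dropping the right-hand factor in $\mathcal M$, and then using (\ref{eq-q1}), we obtain
\[
 \langle\tilde A,\mathcal M\tilde A\rangle\ \le\ \|\tilde A\|^2-h\langle\tilde A,H\tilde A\rangle
 \ \le\ \|A\|^2-hQ_1(\tilde A)\ \le\ \|A\|^2-h\lambda\langle\tilde A,\mathcal M\tilde A\rangle .
\]
Therefore $\E_p|J|^2\le d(1+h\lambda)^{-n}\le d\,e^{-\lambda\tau/2}$.

The comparison of $p$ and $q$ uses Girsanov's theorem, as in Dalalyan (2017) and Chewi, \textit{et al} (2022). Let $X$ be the stationary diffusion, and let $\underline t$ be $t$ rounded down to a multiple of $h$. Put
\[
 b_t=\big(\nabla V(X_t)-\nabla V(X_{\underline t})\big)/\sqrt2,\qquad
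 Z=\exp\Big(\int_0^\tau b_t^TdB_t-\tfrac12\int_0^\tau|b_t|^2dt\Big).
\]
By (\ref{eq-lz}), $X_t-X_{\underline t}$ is the average of two centred normal vectors, each with covariance at most $2hI$. Jensen's inequality, applied to the time integral and then to this average, gives
\[
 \E\exp\Big(6\int_0^\tau|b_t|^2dt\Big)\ \le\ \sup_t\,\E\exp\big(3L^2\tau|X_t-X_{\underline t}|^2\big)\ \le\ (1-12L^2\tau h)^{-d/2}\ \le\ e^{\eta^2/2}.
\]
Novikov's condition therefore holds, and weighting by $Z$ changes the density of the observed path from $p$ to $q$. Write $Z^2$ as the product of $\exp(2\int b^TdB-4\int|b|^2dt)$ and $\exp(3\int|b|^2dt)$. The square of the first factor has expectation at most one. By the Cauchy--Schwarz inequality,
\[
 \E_p(q/p)^2\ \le\ \E Z^2\ \le\ e^{\eta^2/4}\ \le\ 1+\eta^2 .
\]

This has two consequences. First, $q$ is within $\eta/2$ of $p$ in total variation. Since $p$ is unchanged by reversing the path, $q$ is within $\eta$ of its own reversal, and this distance is the rejection probability in step (2). Second,
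\[
 \E_q|J|^2\ \le\ \big(2\,\E_p|J|^4\big)^{1/2}\ \le\ \sqrt2\,d\,e^{-\lambda\tau/4}.
\]
By (\ref{eq-twopoint}), the endpoints of step (1) satisfy $\E|x_n-x_n'|\le2\sqrt{d/\lambda}\;e^{-\lambda\tau/8}$. For these endpoints, the expectation of the bound (\ref{eq-grid}) is at most $d^{3/2}\kappa^{1/2}\eta^{-1}(\eta/(d\kappa))^2\le\eta$. The chains merge unless one of them rejects in step (2) or (3), or their grid proposals differ. The total probability of these events is at most $2\eta+2\eta/3+\eta<4\eta$.

For the second version, it suffices to show that a stationary chain rejects any of its $n$ Langevin proposals with probability at most $\eta$, since otherwise it follows the path of step (1). The log acceptance ratio for a proposal from $x$ to $y$ is
\[
 V(x)-V(y)+\tfrac12(y-x)^T\big(\nabla V(x)+\nabla V(y)\big)+\tfrac h4\big(|\nabla V(x)|^2-|\nabla V(y)|^2\big).
\]
Its absolute value is at most $M|y-x|^3/12+hL\,|y-x|\,(2|\nabla V(x)|+L|y-x|)/4$. Integration by parts gives $\int|\nabla V|^4d\pi\le d(d+2)L^2$, so $\E|y-x|^4\le C(hd)^2$. Each proposal is therefore rejected with probability at most $C(M+L^{3/2})(hd)^{3/2}$. Multiplying by $n$ gives at most $\eta$ under the stated condition.

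\section{A probit regression example}\label{sec-probit}

Consider probit regression with $p$ cases, $d$ coefficients $\beta$, design matrix $W$, and responses $s_i=\pm1$. Give $\beta$ a centred normal prior with precision matrix $\Omega\succeq0$. A flat prior is allowed, provided the posterior is proper. The Gibbs sampler of Albert and Chib (1993) introduces latent variables $z$, with joint density proportional to
\[
 \exp\big(-\tfrac12|z-W\beta|^2-\tfrac12\beta^T\Omega\beta\big)\ \prod_i\mathbf 1\{s_iz_i\ge0\}.
\]
Qin and Hobert (2022) proved contraction bounds for this sampler under conditions on the data or the prior. No such conditions are needed to compare coupling with the sampler's own rate of convergence.

Propriety implies that $G=W^TW+\Omega$ is nonsingular. With $x=G^{1/2}\beta$ and $\Gamma=WG^{-1/2}$, the joint density has the form (\ref{eq-bip}), with $g_j=0$ and $\Gamma^T\Gamma\preceq I$. Minus the log posterior density of $x$ has Hessian $I-\Gamma^T\Cov(z\mid x)\Gamma$, so this posterior is 1-smooth and log-concave. It can be evaluated up to a constant using the normal distribution function.

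Let one transition consist of $n$ coupled sweeps, followed by a random-grid update of $x$ with $w=\eta/\sqrt d$. By Corollary~1 and Section~\ref{sec-grid}, it fails to merge two chains started independently from the posterior with probability at most
\[
 \frac{2\eta}3+\frac d{2\eta}\sqrt{2d/\gamma}\;e^{-c\gamma n/2}.
\]
This proves the following.

\noindent\textbf{Corollary 3:}\ \ {\em For any probit model as above with a proper posterior, let $\gamma$ be the spectral gap of the Albert--Chib sampler, and let $0<\eta\le1/4$. If $n\ge C\gamma^{-1}\log(d/(\gamma\eta))$, this transition merges two chains started independently from the posterior with probability at least $1-\eta$.}

Exact coalescence thus costs at most a logarithmic multiple of the relaxation time $1/\gamma$. The number of cases, the design and the prior enter the bound only through $\gamma$.

\section{Discussion}\label{sec-disc}

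A method based on coalescence risks waiting much longer than the underlying chain needs. For Langevin diffusions with log-concave targets, Theorem~1 and equation (\ref{eq-anystart}) show that the extra time needed for the chains to become close is only a logarithmic number of relaxation times. The coupling that achieves this is the simplest one available, and requires no tailoring to the target. The theorem also makes the diagnostic informative in both directions. If the mean squared distance between coupled equilibrium chains decays slowly, then the diffusion itself relaxes slowly, and no other coupling could do better than double the exponent.

The results in discrete time are less complete. The constant in Theorem~3 is poor, and the transitions of Sections~\ref{sec-exact} and~\ref{sec-probit} are tuned using a lower bound on the gap. Theorem~4 uses a stepsize so small that rejections are rare over a whole relaxation time. I have not proved a comparable result for the larger stepsizes used in practice, at which one chain will sometimes reject while the other accepts. Theorem~2 is only a sufficient condition, and I have not verified it for hierarchical models such as the one in Neal's demonstration.

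Langevin updates with persistence, and Hamiltonian updates with long trajectories, are also not covered. They can mix faster than the diffusion, but their Jacobians can expand distances even when $V$ is convex, so the comparison of operators used here does not apply. Whether some function $\phi$ lets them couple as fast as they mix, on every log-concave distribution, is a natural next question.

\section*{References}

\begin{description}
\itemsep 1pt
\item Albert, J.~H.\ and Chib, S.\ (1993) ``Bayesian analysis of binary and polychotomous response data'', \textit{Journal of the American Statistical Association}, vol.~88, pp.~669-679.

\item Bakry, D., Gentil, I., and Ledoux, M.\ (2014) \textit{Analysis and Geometry of Markov Diffusion Operators}, Springer.

\item Bobkov, S.~G.\ (1999) ``Isoperimetric and analytic inequalities for log-concave probability measures'', \textit{Annals of Probability}, vol.~27, pp.~1903-1921.

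\item Brascamp, H.~J.\ and Lieb, E.~H.\ (1976) ``On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation'', \textit{Journal of Functional Analysis}, vol.~22, pp.~366-389.

\item Burdzy, K., Chen, Z.-Q., and Jones, P.\ (2006) ``Synchronous couplings of reflected Brownian motions in smooth domains'', \textit{Illinois Journal of Mathematics}, vol.~50, pp.~189-268.

\item Burdzy, K.\ and Kendall, W.~S.\ (2000) ``Efficient Markovian couplings: examples and counterexamples'', \textit{Annals of Applied Probability}, vol.~10, pp.~362-409.

\item Cattiaux, P., Fathi, M., and Guillin, A.\ (2022) ``Self-improvement of the Bakry-Emery criterion for Poincar\'e inequalities and Wasserstein contraction using variable curvature bounds'', \textit{Journal de Math\'ematiques Pures et Appliqu\'ees}, vol.~166, pp.~1-29.

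\item C\'epa, E.\ (1998) ``Probl\`eme de Skorohod multivoque'', \textit{Annals of Probability}, vol.~26, pp.~500-532.

\item C\'epa, E.\ and Jacquot, S.\ (1998) ``Ergodicit\'e d'in\'egalit\'es variationnelles stochastiques'', \textit{Stochastics and Stochastics Reports}, vol.~63, pp.~41-64.

\item Chen, Z.\ and Vempala, S.~S.\ (2022) ``Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions'', \textit{Theory of Computing}, vol.~18, article~9.

\item Chewi, S., Erdogdu, M.~A., Li, M., Shen, R., and Zhang, S.\ (2022) ``Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev'', \textit{Proceedings of the 35th Conference on Learning Theory}.

\item Dalalyan, A.~S.\ (2017) ``Theoretical guarantees for approximate sampling from smooth and log-concave densities'', \textit{Journal of the Royal Statistical Society B}, vol.~79, pp.~651-676.

\item Eberle, A.\ (2016) ``Reflection couplings and contraction rates for diffusions'', \textit{Probability Theory and Related Fields}, vol.~166, pp.~851-886.

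\item Flandoli, F., Gess, B., and Scheutzow, M.\ (2017) ``Synchronization by noise'', \textit{Probability Theory and Related Fields}, vol.~168, pp.~511-556.

\item Glynn, P.~W.\ and Rhee, C.-H.\ (2014) ``Exact estimation for Markov chain equilibrium expectations'', \textit{Journal of Applied Probability}, vol.~51A, pp.~377-389.

\item Guerini, P.\ and Savo, A.\ (2004) ``Eigenvalue and gap estimates for the Laplacian acting on $p$-forms'', \textit{Transactions of the American Mathematical Society}, vol.~356, pp.~319-344.

\item Helffer, B.\ and Sj\"ostrand, J.\ (1994) ``On the correlation for Kac-like models in the convex case'', \textit{Journal of Statistical Physics}, vol.~74, pp.~349-409.

\item Johnsen, J.\ (2000) ``On the spectral properties of Witten-Laplacians, their range projections and Brascamp-Lieb's inequality'', \textit{Integral Equations and Operator Theory}, vol.~36, pp.~288-324.

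\item Johnson, V.~E.\ (1996) ``Studying convergence of Markov chain Monte Carlo algorithms using coupled sample paths'', \textit{Journal of the American Statistical Association}, vol.~91, pp.~154-166.

\item Klartag, B.\ (2023) ``Logarithmic bounds for isoperimetry and slices of convex sets'', \textit{Ars Inveniendi Analytica}, paper~4.

\item Kumar, V.~S.~A.\ and Ramesh, H.\ (2001) ``Coupling vs.\ conductance for the Jerrum-Sinclair chain'', \textit{Random Structures and Algorithms}, vol.~18, pp.~1-17.

\item Lyons, T.~J.\ and Zheng, W.\ (1988) ``A crossing estimate for the canonical process on a Dirichlet space and a tightness result'', \textit{Ast\'erisque}, no.~157-158, pp.~249-271.

\item Neal, R.~M.\ (2002) ``Circularly-coupled Markov chain sampling'', Technical Report No.~9910 (revised), Dept.\ of Statistics, University of Toronto; arXiv:1711.04399.

\item Pardoux, E.\ and R\u{a}\c{s}canu, A.\ (2014) \textit{Stochastic Differential Equations, Backward SDEs, Partial Differential Equations}, Springer.

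\item Qin, Q.\ and Hobert, J.~P.\ (2022) ``Wasserstein-based methods for convergence complexity analysis of MCMC with applications'', \textit{Annals of Applied Probability}, vol.~32, pp.~124-166.

\item Sixta, S.\ and Rosenthal, J.~S.\ (2026) ``Common random number simulation as the optimal coordinatewise coupling for iterated random functions'', arXiv:2611.01787.

\item von Renesse, M.-K.\ and Sturm, K.-T.\ (2005) ``Transport inequalities, gradient estimates, entropy and Ricci curvature'', \textit{Communications on Pure and Applied Mathematics}, vol.~58, pp.~923-940.

\item Wang, F.-Y.\ (1997) ``Logarithmic Sobolev inequalities on noncompact Riemannian manifolds'', \textit{Probability Theory and Related Fields}, vol.~109, pp.~417-424.
\end{description}

\end{document}
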